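# WHY DO PLAUSIBLE VALUES CONVERGE?

Claude

*Autonomous unpublished manuscript*

We give a short, elementary proof of the Monotone Convergence Theorem for plausible values of Marsman, Maris, Bechger, and Glas (2016). The original proof obtains convergence in law from convergence in expected Kullback-Leibler divergence. We argue in the opposite direction: convergence in law is immediate, and the rest follows from three applications of $\ln w\le w-1$. As a by-product, the two modes of convergence are seen to be equivalent. An example settles which of the divergences in the theorem is monotone.

Key words: plausible values, item response theory, Kullback-Leibler divergence, posterior consistency.

## 1. Introduction

Consider a person whose ability $\Theta$ is drawn from an unknown density $f$, and who responds to a sequence of items, each with finitely many response categories. An *item response theory* (IRT) model gives the probability $P(\mathbf x\mid\theta)$ that the vector $\mathbf X_n$ of the first $n$ responses equals $\mathbf x$. The analyst replaces $f$ by a prior density $g$. The two densities lead to

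$$P_f(\mathbf x)=\int P(\mathbf x\mid\theta)f(\theta)\,\mathrm d\theta,\qquad P_g(\mathbf x)=\int P(\mathbf x\mid\theta)g(\theta)\,\mathrm d\theta,$$

and to posteriors $f(\theta\mid\mathbf x)$ and $g(\theta\mid\mathbf x)$. A *plausible value* (PV; Mislevy, 1991) is a draw $\tilde\Theta_n$ from $g(\theta\mid\mathbf X_n)$, independent of $\Theta$ given $\mathbf X_n$. Its marginal density is

$$\tilde g_n(\theta)=\sum_{\mathbf x}g(\theta\mid\mathbf x)P_f(\mathbf x).$$

Sums over response patterns always run over those with $P_f(\mathbf x)>0$, and $\Pr$ and $\mathbb E$ always refer to the experiment just described, in which $\Theta\sim f$.

**Definition.** The Kullback-Leibler (KL) divergence is $\Delta(f;g)=\int f\ln(f/g)\,\mathrm d\theta\ge0$. The expected KL (EKL) divergence after $n$ items is

$$\mathrm{EKL}_n=\mathbb E\ln\frac{f(\Theta\mid\mathbf X_n)}{g(\Theta\mid\mathbf X_n)}.$$

Marsman et al. (2016) assume throughout that the support of $g$ contains that of $f$, and that all divergences are finite. Our standing assumption is that $g>0$ wherever $f>0$, and that $\Delta(f;g)<\infty$. Their remaining hypothesis is that the posteriors converge to a degenerate distribution, that is, posterior consistency (see Chang & Stout, 1993, for sufficient conditions). We need this only for the prior $g$, and only in the weak form

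$$\int_{|\theta-\Theta|>\delta}g(\theta\mid\mathbf X_n)\,\mathrm d\theta\longrightarrow0\quad\text{in probability, for every }\delta>0.\tag{C}$$

Placing the limit at the true ability is no restriction, as Appendix 1 shows.

Under these hypotheses, the Monotone Convergence Theorem (their Theorem 4) says that $\Delta(f;\tilde g_n)\to0$, that $\tilde\Theta_n$ converges in law to $\Theta$, and that convergence is monotone. The last claim needs care. Their proof establishes monotonicity of the upper bound $\mathrm{EKL}_n$, whereas their statement attaches it to $\Delta(f;\tilde g_n)$. On that literal reading the claim is false.

*Example 1.* Take three ability levels, with probabilities $f=(\frac58,\frac14,\frac18)$ and $g=(\frac13,\frac13,\frac13)$. At these levels, let item 1 have success probabilities $(0,\frac12,1)$, and item 2 have $(0,0,1)$.

After one item, the responses $0$ and $1$ have probabilities $\frac34$ and $\frac14$, and the analyst's posteriors are $(\frac23,\frac13,0)$ and $(0,\frac13,\frac23)$. Hence $\tilde g_1=(\frac12,\frac13,\frac16)$. After two items, the patterns $00$, $10$ and $11$ have probabilities $\frac34$, $\frac18$ and $\frac18$, and the posteriors are $(\frac23,\frac13,0)$, $(0,1,0)$ and $(0,0,1)$. Hence $\tilde g_2=(\frac12,\frac38,\frac18)$, and

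$$\Delta(f;\tilde g_2)-\Delta(f;\tilde g_1)=\tfrac14\ln\tfrac89+\tfrac18\ln\tfrac43=\tfrac18\ln\tfrac{256}{243}>0.$$

Appendix 2 reproduces this increase in a Rasch model that meets every hypothesis of the theorem.

We therefore prove the theorem with monotonicity referring to $\mathrm{EKL}_n$, as it does in the original proof. Sections 2 and 3 derive the two inequalities for finite $n$, and Section 4 takes the limit. We then discuss what the proof reveals about the hypotheses, and compare it with other routes to the result.

## 2. The EKL divergence bounds the KL divergence

Write $r=f/g$ (with $r=0$ where $g=0$) and $L_n=P_f(\mathbf X_n)/P_g(\mathbf X_n)$. By Bayes' rule,

$$\mathrm{EKL}_n=\mathbb E\ln r(\Theta)-\mathbb E\ln L_n.\tag{1}$$

Both terms are finite: the first is $\Delta(f;g)$, and $L_n$ almost surely takes one of finitely many positive values. Our main tool is that $\ln w\le w-1$, so that

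$$\mathbb E\ln W\le\mathbb EW-1\tag{2}$$

for every positive random variable $W$ with finite mean. Each of the next three theorems corresponds to one choice of $W$.

**Theorem 1.** *For every $n$, $\Delta(f;\tilde g_n)\le\mathrm{EKL}_n$.*

*Proof.* Bayes' rule gives $\tilde g_n(\theta)=g(\theta)\sum_{\mathbf x}P(\mathbf x\mid\theta)P_f(\mathbf x)/P_g(\mathbf x)$, so that $\tilde g_n(\Theta)=g(\Theta)\,\mathbb E(L_n\mid\Theta)$. The variable $W=L_n/\mathbb E(L_n\mid\Theta)$ has mean one. By (1) and (2),

$$\Delta(f;\tilde g_n)-\mathrm{EKL}_n=\mathbb E\ln W\le0.\qquad\square$$

## 3. Adding an item cannot increase the EKL divergence

**Theorem 2.** (Monotonicity) *For every $n$, $\mathrm{EKL}_{n+1}\le\mathrm{EKL}_n$.*

*Proof.* Take $W=L_n/L_{n+1}$. With $y$ denoting the response to item $n+1$,

$$\mathbb EW=\sum_{(\mathbf x,y)}\frac{P_f(\mathbf x)}{P_g(\mathbf x)}P_g(\mathbf x,y)\le\sum_{\mathbf x}P_f(\mathbf x)=1.$$

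By (1) and (2), $\mathrm{EKL}_{n+1}-\mathrm{EKL}_n=\mathbb E\ln W\le0$. $\square$

## 4. Convergence in law implies convergence in EKL divergence

The third choice of $W$ evaluates a function slightly larger than $r$ at the PV. We use two basic facts about open sets (Billingsley, 1999, Theorems 1.1 and 2.1). First, under any probability distribution on $\mathbb R$, a Borel set is contained in open sets whose probability exceeds its own by arbitrarily little. Second, if $Y_n$ converges in law to $Y$, then $\liminf_n\Pr(Y_n\in U)\ge\Pr(Y\in U)$ for every open $U$.

**Theorem 3.** (Convergence) *If $\tilde\Theta_n$ converges in law to $\Theta$, then $\mathrm{EKL}_n\to0$.*

*Proof.* Fix $\varepsilon>0$. For $k=1,2,\ldots$, enlarge $\{r\ge k\varepsilon\}$ to an open set $U_k$, adding at most $2^{-k}$ to its probability under $g$. Put

$$u=\varepsilon+\varepsilon\sum_{k\ge1}\mathbf 1_{U_k}.$$

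Every set $\{u>t\}$ is open. Since $\varepsilon\sum_{k\ge1}\mathbf 1_{\{r\ge k\varepsilon\}}$ lies between $r-\varepsilon$ and $r$, we have $u\ge r$ and $\int ug\,\mathrm d\theta\le1+2\varepsilon$. (If $r$ is continuous, $u=r+\varepsilon$ will do.)

Take $W=u(\tilde\Theta_n)/L_n$. Division by $L_n$ turns $P_f$ into $P_g$, so

$$\mathbb EW=\sum_{\mathbf x}P_g(\mathbf x)\int u(\theta)g(\theta\mid\mathbf x)\,\mathrm d\theta\le\int ug\,\mathrm d\theta\le1+2\varepsilon.$$

By (1) and (2),

$$\mathrm{EKL}_n\le\mathbb E\ln r(\Theta)-\mathbb E\ln u(\tilde\Theta_n)+2\varepsilon.\tag{3}$$

Because $u\ge\varepsilon$, we have $\mathbb E\ln u(\tilde\Theta_n)=\ln\varepsilon+\int_\varepsilon^\infty\Pr(u(\tilde\Theta_n)>t)\,\mathrm dt/t$. Convergence in law and Fatou's lemma therefore give

$$\liminf_n\mathbb E\ln u(\tilde\Theta_n)\ge\mathbb E\ln u(\Theta)\ge\mathbb E\ln r(\Theta).$$

With (3), this yields $\limsup_n\mathrm{EKL}_n\le2\varepsilon$. As $\mathrm{EKL}_n\ge0$ and $\varepsilon$ is arbitrary, the result follows. $\square$

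It remains to observe that a PV from a consistent posterior lies close to the person's own ability.

**Theorem 4.** (Monotone Convergence Theorem) *Suppose that $g>0$ wherever $f>0$, that $\Delta(f;g)<\infty$, and that* (C) *holds. Then $\tilde\Theta_n$ converges in law to $\Theta$, and*

$$0\le\Delta(f;\tilde g_n)\le\mathrm{EKL}_n\downarrow0\qquad(n\to\infty).$$

*Proof.* The integral in (C) is at most one, so its expectation, $\Pr(|\tilde\Theta_n-\Theta|>\delta)$, tends to zero. Thus $\tilde\Theta_n\to\Theta$ in probability, and hence in law. Theorems 1, 2 and 3 give the rest. $\square$

## 5. Implications

The proof is complete. We now examine the role of its hypotheses.

### 5.1. What if the posteriors are not consistent?

Condition (C) served only to establish convergence in law. Without it, the following statements are still equivalent:

1. $\tilde\Theta_n$ converges in law to $\Theta$.
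2. $\mathrm{EKL}_n\to0$.
3. $\Delta(f;\tilde g_n)\to0$.

The first implies the second by Theorem 3, and the second implies the third by Theorem 1. The third implies the first by Pinsker's inequality, $(\int|f-\tilde g_n|\,\mathrm d\theta)^2\le2\Delta(f;\tilde g_n)$ (van Erven & Harremoës, 2014, Theorem 31). Only Theorem 2 requires that a longer test contain the shorter one, so the equivalence holds for any sequence of tests.

### 5.2. What if the prior divergence is infinite?

Marsman et al. (2016) remark that finiteness follows from the condition on the supports. It does not, as a Cauchy $f$ and a normal $g$ show. Nor can it be dropped. With $c_n=\max_{\mathbf x}P_f(\mathbf x)/P_g(\mathbf x)$ we have $\tilde g_n\le c_ng$, and so

$$\Delta(f;\tilde g_n)\ge\Delta(f;g)-\ln c_n.$$

If $\Delta(f;g)$ is infinite, then so is $\Delta(f;\tilde g_n)$ for every $n$. Convergence in law survives, since we derived it from (C) alone.

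### 5.3. What about continuous responses and covariates?

For continuous responses, sums become integrals, and the only new point is the integrability of $\ln L_n$ in (1). This follows from

$$-1/L_n\le\ln L_n\le\ln r(\Theta)+L_n/r(\Theta),$$

because $\mathbb E(1/L_n)\le1$ and $\mathbb E(L_n/r(\Theta))=\mathbb E(\tilde g_n(\Theta)/f(\Theta))\le1$. With covariates, the theorem is applied conditionally on their values. The proof also holds unchanged for multidimensional ability.

## 6. Discussion

Theorems 1 and 2 are known, and our proofs condense the usual convexity arguments. Both appear in Marsman et al. (2016). Theorem 1 is also the classical recovery inequality of Li and Winter (2018, Eq. 17), and Clark, Ocone, and Coumarbatch (1999) proved an analogue of Theorem 2 for incorrectly initialized filters.

The simplification lies in the passage to the limit. Marsman et al. (2016) follow the posteriors under both priors, and appeal to uniform integrability to turn Jensen's inequality into an equality in the limit. They then need a further result to pass from KL divergence to convergence in law.

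We know of no other published proof for PVs, but general information theory offers one. It consists in showing that ability is a function of the infinite response sequence, and then invoking the continuity of KL divergence along increasing $\sigma$-algebras (Barron, 2000; van Erven & Harremoës, 2014, Theorem 21). That theorem contains the limit in question, and is usually proved by martingale convergence. In the same vein, McDonald and Yüksel (2018) show that filters merge in expected KL divergence exactly when they merge in expected total variation, which must then be established separately.

Our proof replaces these steps by inequality (3). It follows one posterior, and it uses no martingales, no uniform integrability, and no limit theorem for divergences. Its ingredients are classical. Inequality (3) is an instance of the easy half of the variational formula of Donsker and Varadhan (1975), and $u$ is the majorant from the Vitali-Carathéodory theorem (Rudin, 1987, Theorem 2.25). Together they do directly what could also be done with the data processing inequality and the lower semicontinuity of KL divergence (Posner, 1975). Our contribution is to apply them to the PV itself, whose convergence in law is available from the start.

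One limitation remains. Adding an item never worsens the bound $\mathrm{EKL}_n$, but by Example 1 it can move the PV distribution further from $f$. We do not know useful conditions on the items that rule this out.

## Appendix 1: A degenerate limit is located at the true ability

Suppose only that $g(\theta\mid\mathbf X_n)$ converges weakly, in probability, to a point mass at some possibly random location. We show that (C) holds. Let $T_n(\mathbf x)$ be a posterior median. Then $T_n(\mathbf X_n)$ converges in probability to the same location. Hence, for each $\delta>0$, the function

$$a_n(\mathbf x)=\int_{|\theta-T_n(\mathbf x)|>\delta}g(\theta\mid\mathbf x)\,\mathrm d\theta$$

satisfies $a_n(\mathbf X_n)\to0$ in probability. For $K,\eta>0$, the bound $f\le Kg$ on $\{r\le K\}$ gives

$$\Pr(|\Theta-T_n(\mathbf X_n)|>\delta)\le\Pr(r(\Theta)>K)+\Pr(a_n(\mathbf X_n)>\eta)+K\sum_{\mathbf x:\,a_n(\mathbf x)\le\eta}P_g(\mathbf x)a_n(\mathbf x).$$

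The last term is at most $K\eta$. Letting $n\to\infty$, then $\eta\to0$, and then $K\to\infty$ shows that $T_n(\mathbf X_n)\to\Theta$ in probability, which proves (C).

## Appendix 2: Example 1 with Rasch items

For $t\ge1$, replace the three ability levels by closed intervals of length $1/t$ centered at $-2t$, $0$ and $2t$. Let $f$ and $g$ be constant on each interval, with the masses of Example 1, and zero elsewhere. They have the same support and $f\le2g$, so $\Delta(f;g)$ is finite. Take locally independent items with

$$P(X_i=1\mid\theta)=\frac1{1+e^{b_i-\theta}},\qquad b_2=t,\qquad b_i=0\quad(i\ne2).$$

For fixed $t$, both posteriors are consistent. Let $\theta_0$ be the true ability and $p(\theta)=1/(1+e^{-\theta})$. By the strong law of large numbers, $n^{-1}\ln P(\mathbf X_n\mid\theta)$ converges almost surely, uniformly on the compact support, to

$$p(\theta_0)\ln p(\theta)+(1-p(\theta_0))\ln(1-p(\theta)).$$

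This function is continuous and has its unique maximum at $\theta_0$. Every neighborhood of $\theta_0$ has positive mass under both priors, so both posteriors concentrate at $\theta_0$.

As $t\to\infty$, the success probabilities of items 1 and 2 converge, uniformly on each interval, to those of Example 1. For $n=1,2$, consider

$$\frac{\tilde g_n(\theta)}{g(\theta)}=\sum_{\mathbf x}P(\mathbf x\mid\theta)\frac{P_f(\mathbf x)}{P_g(\mathbf x)}.$$

The pattern $01$ contributes at most $2P(01\mid\theta)$, which vanishes uniformly. For every other pattern, $P_g(\mathbf x)$ has a positive limit. Thus $\tilde g_n/g$ converges, uniformly on each interval, to its positive value in Example 1. Consequently,

$$\Delta(f;\tilde g_2)-\Delta(f;\tilde g_1)=\int f\ln\frac{\tilde g_1}{\tilde g_2}\,\mathrm d\theta\longrightarrow\tfrac18\ln\tfrac{256}{243},$$

and the difference is positive for all sufficiently large $t$.
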